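# Fast confidence bounds for the false discovery proportion beyond forest structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Durand (2025) computes the optimal post hoc bound $V^*_{\mathfrak R}$ along a path of $m$ selection sets in time $O(Km)$, provided that the $K$ regions of the reference family form a forest. We extend this result to overlapping regions. Write $n=m+K$. For every totally balanced family, and in particular for arbitrary intervals, we compute the exact curve in time $O(Km\log^3n)$. For a forest whose groups are cut by $p$-value thresholds, the time drops to $O((K+(d+1)^2m)\log n)$, where at most $d$ nested groups are cut. At polylogarithmic depth, this gives in near-linear time the optimal combination of local confidence envelopes, for which a relaxation has been used so far. A polynomial improvement of the factor $Km$ or of the factor $d^2$ would detect 4-cliques polynomially faster than exhaustive search.

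## 1 Introduction

In exploratory multiple testing, the set of reported hypotheses is chosen after looking at the data. Post hoc inference allows this by bounding the number of false discoveries in all sets at once (Genovese and Wasserman, 2006; Goeman and Solari, 2011). If $\mathcal H_0\subseteq[m]=\{1,\dots,m\}$ indexes the true null hypotheses, one looks for a function $\widehat V$ such that
$$
\mathbb P\big(\forall S\subseteq[m],\ |S\cap\mathcal H_0|\le \widehat V(S)\big)\ge1-\alpha. \tag{1}
$$
Dividing by $|S|\vee1$ gives a bound on the false discovery proportion.

Blanchard et al. (2020) obtain (1) by interpolating bounds that hold on $K$ reference regions. The optimal interpolation $V^*_{\mathfrak R}$ is NP-hard to evaluate in general. Durand et al. (2020) showed that it is tractable when the regions form a forest, meaning that any two are nested or disjoint.

Users usually want a whole curve $V^*_{\mathfrak R}(S_1),\dots,V^*_{\mathfrak R}(S_m)$, where each set has one more element than the previous one. Enjalbert-Courrech and Neuvial (2022) treat nested threshold regions along the path of sorted $p$-values. Durand (2025) treats all forests and all paths in time $O(Km)$, or more precisely $O(Hm+K)$ for a forest of depth $H$. Since a forest defines a laminar matroid, the data structure of Henzinger et al. (2023) also gives $O(m\log m)$.

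The forest assumption forces one to discard information. Périer et al. (2026, Section 4) observe that the event used to bound the number of true nulls in a group also bounds, at no extra cost, the number of true nulls among its smallest $p$-values. The resulting regions overlap without being nested. Noting that the optimal interpolation is not computable in general, they use a relaxation. Tran et al. (2026) show that repeated elementary interpolation is exact for totally unimodular families, but do not address the cost of a curve.

This paper gives two fast and exact algorithms that do not need the forest assumption.

| Regions | Earlier methods for the curve | This paper |
|---|---|---|
| Totally balanced family | $O(Km^2)$, by repeating the greedy algorithm of Hoffman et al. (1985) | $O(Km\log^3n)$, Theorem 3.4 |
| Forest of depth $H$ with a local envelope in each group | a relaxation, or $m$ runs of the same greedy algorithm | $O(H^2m\log m)$, Theorem 3.6 |
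| Forest of any depth with one global envelope | the minimum of two separate bounds, or $m$ greedy runs | $O(m\log m)$, Theorem 3.6 |

The second algorithm works online and also allows hypotheses to be removed. On a plain forest it gives the known bound $O(m\log m)$, so the gain lies in the families covered.

The difficulty is that these families no longer define matroids. Adding one hypothesis can force a long sequence of exchanges in an optimal configuration of nulls. We show that these exchanges alternate along a fixed order, and both algorithms rest on this fact.

Section 2 fixes the notation. Section 3 presents the algorithms and an example, and Section 4 describes their data structures. Section 5 gives evidence that the polynomial factors are the right ones. We conclude in Section 6 and collect the proofs in Section 7.

## 2 Notation and reference family methodology

### 2.1 Multiple testing notation

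We test $m\ge2$ hypotheses. A *path* is given by a permutation $(i_1,\dots,i_m)$ of $[m]$, through $S_t=\{i_1,\dots,i_t\}$ and $S_0=\varnothing$.

For $U\subseteq[m]$ and $0\le x\le m$, let
$$N_U(x)=|\{i\in U:i>x\}|.$$
Ranks are counted from the top, so the largest element of $U$ has rank 1. We write $\operatorname{top}_g(U)$ for the set of elements of rank at most $g$.

All algorithms are deterministic. Running times count operations on words of $O(\log n)$ bits.

### 2.2 Post hoc bounds with reference families

A reference family $\mathfrak R=(R_k,\zeta_k)_{k\in[K]}$ consists of regions $R_k\subseteq[m]$ and integers $0\le\zeta_k\le m$, all of which may depend on the data. Empty and repeated regions are allowed. A set $A$ is *admissible* if $|A\cap R_k|\le\zeta_k$ for all $k$, and
$$
V^*_{\mathfrak R}(S)=\max\{|A|:A\subseteq S,\ A\text{ admissible}\}.
$$
The family controls the joint error rate if $\mathcal H_0$ is admissible with probability at least $1-\alpha$. In that case $V^*_{\mathfrak R}$ satisfies (1), and it is the smallest bound implied by the admissibility of $\mathcal H_0$ (Blanchard et al., 2020). Our results hold for each realization of $\mathfrak R$.

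### 2.3 Regions beyond the forest structure

**Definition 2.1.** The family is *totally balanced* if one cannot find $r\ge3$ distinct hypotheses $j_1,\dots,j_r$ and $r$ regions whose intersections with $\{j_1,\dots,j_r\}$ are $\{j_1,j_2\},\{j_2,j_3\},\dots,\{j_r,j_1\}$.

We use the following classical characterization (Hoffman et al., 1985; Lubiw, 1987). A family is totally balanced if and only if its hypotheses and regions can be numbered so that
$$
k<l,\quad j<i,\quad j\in R_k,\quad i\in R_k\cap R_l\quad\Longrightarrow\quad j\in R_l. \tag{$\Gamma$}
$$
Such a numbering can be computed from the $K\times m$ incidence matrix in time $O(Km\log n)$, by doubly lexical ordering (Lubiw, 1987; Paige and Tarjan, 1987). Property $(\Gamma)$ is preserved when all regions are intersected with a fixed set.

**Definition 2.2.** Number the hypotheses according to some score, for instance by increasing $p$-value. The family is a *sliced forest* if there is a forest of sets $L_v\subseteq[m]$, called *groups*, such that
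$$
R_k=L_{v(k)}\cap[s_k]\qquad\text{for all }k.
$$
We say that region $k$ is *attached* to the group $v(k)$. A group is *sliced* if some region attached to it has $s_k<m$. The *slicing depth* $d$ is the largest number of sliced groups that contain a common hypothesis.

After adding $[m]$ and the singletons, the distinct nonempty groups are the nodes of a rooted tree with fewer than $2m$ nodes. The input consists of this tree and the triples $(v(k),s_k,\zeta_k)$.

We number the regions group by group, with children before parents. Then $(\Gamma)$ holds. Indeed, $k<l$ and $i\in R_k\cap R_l$ imply $L_{v(k)}\subseteq L_{v(l)}$ and $i\le s_l$.

**Example 2.3.** The following are sliced forests.

1. A forest, with $d=0$.
2. A forest together with a global family of threshold regions, such as the Simes family. Here $d\le1$.
3. A forest of depth $H$ with local top-$k$ or $p$-value threshold regions in each group, as in Périer et al. (2026). Here $d\le H$, and there are at most $Hm$ distinct nonempty regions.
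4. Any family of intervals, since $\{\ell,\dots,s\}=\{\ell,\dots,m\}\cap[s]$. Here $d$ is at most the number of distinct left endpoints.

A sliced forest need not be totally unimodular. The regions $\{1,4\},\{1,3\},\{1,2\},[4]$ are slices of the groups $\{1,4\}\subset\{1,3,4\}\subset[4]$, and their incidence matrix has determinant $\pm2$.

## 3 New algorithms

Throughout this section, the numbering satisfies $(\Gamma)$.

### 3.1 Trimming a selection set

**Algorithm 1 (trimming of $S$).**

1. Set $A_0(S)=S$.
2. For $k=1,\dots,K$, set
$$A_k(S)=\big(A_{k-1}(S)\setminus R_k\big)\cup\operatorname{top}_{\zeta_k}\big(A_{k-1}(S)\cap R_k\big).$$
3. Return $A(S)=A_K(S)$.

The next proposition is a form of the greedy theorem of Hoffman et al. (1985). We include its short proof for completeness.

**Proposition 3.1.** *The set $A(S)$ is admissible, and*
$$
|A(S)|=V^*_{\mathfrak R}(S)=\min_{Q\subseteq[K]}\Big(\sum_{k\in Q}\zeta_k+\Big|S\setminus\bigcup_{k\in Q}R_k\Big|\Big). \tag{2}
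$$
*Moreover, $A(S)$ is the set obtained by scanning $S$ in decreasing order and keeping each hypothesis that preserves admissibility.*

One new hypothesis can change many elements of the sets $A_k(S)$. However, it barely changes the ranks that Algorithm 1 looks at.

**Proposition 3.2 (Stability).** *For all $S\subseteq S'$, $k\in[K]$ and $0\le x\le m$,*
$$
\big|N_{A_{k-1}(S')\cap R_k}(x)-N_{A_{k-1}(S)\cap R_k}(x)\big|\le|S'\setminus S|.
$$

### 3.2 Fast algorithm for totally balanced families

By stability, only the hypotheses close to a cutoff matter on a short stretch of the path.

**Proposition 3.3 (Reduction).** *Let $S,W\subseteq[m]$ and $B=|W|$. Let $Y$ consist of $W$ and, for each $k$, of the elements of $A_{k-1}(S)\cap R_k$ whose rank in that set lies in $(\zeta_k-B,\zeta_k+B]$. Put*
$$
F=A(S)\setminus Y,\qquad \zeta'_k=\zeta_k-|F\cap R_k|,\qquad \mathfrak R'=(R_k\cap Y,\zeta'_k)_{k\in[K]}.
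$$
*Then $|Y|\le(2K+1)B$, and whenever $S\subseteq S'\subseteq S\cup W$,*
$$
V^*_{\mathfrak R}(S')=|F|+V^*_{\mathfrak R'}(S'\cap Y).
$$

We apply this reduction recursively to the two halves of the path. Eppstein (1994) used the same general scheme for minimum spanning trees.

**Algorithm 2.** The procedure $\mathrm{Curve}(X,\zeta,a,b,o)$ works in the family $(R_k\cap X,\zeta_k)_k$. The initial call is $\mathrm{Curve}([m],\zeta,0,m,0)$.

1. If $b=a+1$, output $V_b=o+|A(S_b\cap X)|$ and return.
2. Compute $Y,F,\zeta'$ as in Proposition 3.3, with $S=S_a\cap X$ and $W=\{i_{a+1},\dots,i_b\}$.
3. With $c=\lfloor(a+b)/2\rfloor$, call $\mathrm{Curve}(Y,\zeta',a,c,o+|F|)$ and $\mathrm{Curve}(Y,\zeta',c,b,o+|F|)$.

**Theorem 3.4 (Fast curve computation).** *For every totally balanced family and every path, Algorithm 2 returns $V_t=V^*_{\mathfrak R}(S_t)$ for all $t\in[m]$. Including the computation of the numbering, it runs in time $O(Km\log^3n)$.*

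Up to logarithmic factors, this is the time needed to read the incidence matrix once.

### 3.3 Faster algorithm for sliced forests

For a sliced forest and a set $S$, define $U_v$, $g_v$ and $A_v$ from the leaves upward. At a leaf, $U_v=S\cap L_v$. At any other node, $U_v$ is the union of the sets $A_c$ over the children $c$ of $v$. Then
$$
g_v=\min_{k:\,v(k)=v}\big(\zeta_k+N_{U_v}(s_k)\big),\qquad A_v=\operatorname{top}_{g_v}(U_v), \tag{3}
$$
with $A_v=U_v$ if no region is attached to $v$. All the regions of a group thus act as a single capacity $g_v$, which depends on $S$.

**Proposition 3.5.** *At the root, $A_v=A(S)$. Adding one hypothesis to $S$, or removing one, changes each $A_v$ by at most $2d+2$ elements.*

To avoid paying for the full depth of the tree, we divide it into *stages*. Each sliced group is a stage. Each connected component that remains after deleting the sliced groups is also a stage. A branch meets at most $2d+1$ stages.

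The *output* of a stage is the set $A_v$ at its top node. Its *input* is the union of the outputs of the stages immediately below it and of the selected hypotheses whose leaves it contains.

**Algorithm 3 (adding or removing hypothesis $i$).** Start with a list containing this one change. For each stage on the branch from leaf $i$ to the root:

1. Apply the listed changes to the input one at a time, and record the resulting changes of the output.
2. Cancel opposite changes, and pass the remaining list to the next stage.

Return the size of the output at the root.

**Theorem 3.6 (Sliced forests).** *Consider a sliced forest of slicing depth $d$. After $O((K+(d+1)m)\log n)$ preprocessing, and starting from $S=\varnothing$, Algorithm 3 maintains $V^*_{\mathfrak R}(S)$ and the maximizer $A(S)$ through any online sequence of $u$ additions and removals in time $O(u(d+1)^2\log n)$. In particular, the curve along any path is computed in time*
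$$
O\big((K+(d+1)^2m)\log n\big).
$$

For a dyadic tree with a complete local envelope in every group, the curve therefore costs $O(m\log^3m)$.

### 3.4 Illustration on a detailed example

Take $m=5$ and the groups $\{3,4,5\}\subset[5]$. Let $R_1=\{3,4,5\}$, $R_2=[5]\cap[3]=\{1,2,3\}$ and $\zeta_1=\zeta_2=1$. Here $d=1$. Along the path $(3,1,4,2,5)$, trimming gives:

| $t$ | $i_t$ | $A_1(S_t)$ | $A(S_t)$ | $V^*_{\mathfrak R}(S_t)$ |
|---|---|---|---|---|
| 1 | 3 | $\{3\}$ | $\{3\}$ | 1 |
| 2 | 1 | $\{1,3\}$ | $\{3\}$ | 1 |
| 3 | 4 | $\{1,4\}$ | $\{1,4\}$ | 2 |
| 4 | 2 | $\{1,2,4\}$ | $\{2,4\}$ | 2 |
| 5 | 5 | $\{1,2,5\}$ | $\{2,5\}$ | 2 |

At $t=3$, hypothesis 4 enters, 3 leaves, and the previously discarded hypothesis 1 returns. The counters used for forests cannot reproduce this. They would declare both regions saturated at $t=1$ and stay at the value 1, which is too small.

The relaxation of Périer et al. (2026) is
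$$
\widetilde V(S)=\min_Q\Big(\sum_{v\in Q}V^*_v(S\cap L_v)+\Big|S\setminus\bigcup_{v\in Q}L_v\Big|\Big),
$$
where $Q$ ranges over sets of groups and $V^*_v$ uses only the regions attached to $v$. Their Proposition 4.2 gives $V^*_{\mathfrak R}\le\widetilde V$. In this example $\widetilde V([5])=3$, while $V^*_{\mathfrak R}([5])=2$. Replacing each hypothesis by $r$ consecutive copies and setting $\zeta_1=\zeta_2=r$ gives a gap of $m/5$.

## 4 Implementation

### 4.1 A short encoding of totally balanced families

Algorithm 2 cannot afford to read an incidence matrix at each call. We use a sparse encoding instead.

Fix $X\subseteq[m]$. At time $k$, partition $X$ into *blocks* as follows. For $j\le k$, block $j$ holds the hypotheses whose last region among $R_1,\dots,R_k$ is $R_j$. A hypothesis that lies in none of these regions is a block by itself.

By $(\Gamma)$, the region $R_k$ meets each block of time $k-1$ in an initial segment of that block. The *code* of $X$ lists, for each $k$, the blocks of time $k-1$ that $R_k$ meets, each with the largest element of the intersection.

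**Proposition 4.1.** *The code of $X$ has at most $(|X|+2K)(1+\log_2m)$ entries. Given this code and a set $Z\subseteq X$, each of the following takes time $O((|X|+K)\log^2m)$:*

1. *trimming $Z$, with access to any element of $A_{k-1}(Z)\cap R_k$ by its rank during step $k$, at an extra cost of $O(\log m)$ per access;*
2. *computing all the numbers $|Z\cap R_k|$;*
3. *computing the code of $Z$.*

Spinrad (1995) showed that such matrices have representations of near-linear size. Our proof for this particular code uses the heavy and light edges of Sleator and Tarjan (1983), in a setting close to the mergeable trees of Georgiadis et al. (2011).

### 4.2 Maintaining a stage

The admissible sets of a forest family are the independent sets of a laminar matroid. We use the following result of Henzinger et al. (2023, Section 5). Given a laminar matroid on $N$ weighted elements, described by its tree, the maximum-weight basis of a set undergoing insertions and deletions can be maintained in time $O(\log N)$ per update, after $O(N\log N)$ preprocessing.

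**Proposition 4.2.** *One insertion or deletion in the input of a stage changes its output by $O(1)$ elements, and these can be found in time $O(\log n)$. All stages can be initialized in total time $O((K+(d+1)m)\log n)$.*

## 5 Limits to further speed-ups

The factors $Km$ and $d^2$ face the same obstacle, even on the path of sorted $p$-values.

**Theorem 5.1.** *From a graph on $N$ vertices, one can construct in time $O(N^2\log N)$ a sliced forest with*
$$m,K=O(N^2\log N),\qquad d=O(N),$$
*such that the existence of a 4-clique can be decided from the curve $(V^*_{\mathfrak R}([t]))_{t\in[m]}$ in time $O(N^2)$.*

*Consequently, suppose that for some $\varepsilon>0$ this curve can be computed for all sliced forests in time $O(n+(Km)^{1-\varepsilon})$, or in time $n^{1+o(1)}(d+1)^{2-\varepsilon}$. Then 4-cliques can be detected in time $O(N^{4-\delta})$ for some $\delta>0$.*

Exhaustive search detects 4-cliques in time $O(N^4)$. To our knowledge, every algorithm with a smaller exponent relies on fast matrix multiplication or related algebraic methods. The combinatorial 4-clique conjecture states that this is unavoidable (see Jin and Xu, 2022).

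Our reduction uses no such method. Under that conjecture, the exponents of $Km$ in Theorem 3.4 and of $d$ in Theorem 3.6 are therefore optimal among combinatorial algorithms. We make no such claim for algebraic algorithms.

## 6 Conclusion

Fast computation of the optimal curve does not require a forest. Total balancedness is enough to keep the complexity $Km$, up to logarithmic factors. For hierarchies of moderate depth, all local $p$-value envelopes can be combined exactly in near-linear time.

We have not benchmarked the algorithms, and the gain in power on real data remains to be measured. We also leave open whether the logarithmic factors in Theorem 3.4 can be removed, and whether that theorem has an online version.

## 7 Proofs

### 7.1 Proofs of Section 3.1

#### Proof of Proposition 3.1

Write $A_k=A_k(S)$, $A=A(S)$ and $D_k=A_{k-1}\setminus A_k$. Step $k$ enforces constraint $k$, and later steps only delete, so $A$ is admissible. For every $Q$, the expression in (2) bounds the size of every admissible subset of $S$. It remains to find a set $Q$ for which it equals $|A|$.

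Scan $k=K,\dots,1$, and put $k$ in $Q$ if $D_k$ is not covered by the regions already chosen. Then
$$
D_l\subseteq\bigcup_{k\in Q,\ k\ge l}R_k\qquad\text{for all }l. \tag{4}
$$
Let $k\in Q$. Since $D_k\neq\varnothing$, the set $T_k=A_k\cap R_k$ has exactly $\zeta_k$ elements, all larger than those of $D_k$. If $T_k$ met a chosen region $R_l$ with $l>k$, then $(\Gamma)$ would give $D_k\subseteq R_l$, contradicting the choice of $k$.

Hence $T_k$ avoids all chosen regions of larger index, and the sets $T_k$, $k\in Q$, are disjoint. By (4), no element of $T_k$ is deleted later, so $T_k=A\cap R_k$. Again by (4), all uncovered elements of $S$ belong to $A$. This proves (2).

For the last assertion, let $j\in D_l$. We claim that for every $k\ge l$, some region $R_p\ni j$ with $p\le k$ contains $\zeta_p$ elements of $A_k$ larger than $j$. For $k=l$, take $p=l$. Suppose that a later step $k$ deletes one of these elements, say $i$. Then $j\in R_k$ by $(\Gamma)$, and the $\zeta_k$ survivors in $R_k$ exceed $i>j$. So we can replace $p$ by $k$.

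Thus every element of $S\setminus A$ is blocked by larger elements of $A$. As $A$ is admissible, the decreasing scan returns $A$. ∎

#### A comparison lemma

For $U,U'\subseteq[m]$, let $\Delta=N_{U'}-N_U$. Write $U\preceq U'$ if $\Delta$ takes only the values 0 and 1. Equivalently, the elements of the symmetric difference, read in decreasing order, belong alternately to $U'$ and to $U$, starting with $U'$.

**Lemma 7.1.** *Let $U\preceq U'$, $T=\operatorname{top}_g(U)$ and $T'=\operatorname{top}_{g'}(U')$. Then*
$$
N_{T'}-N_T=
\begin{cases}
\Delta\cdot\mathbf 1\{N_U<g\}&\text{if }g'=g,\\
\max\big(\Delta,\mathbf 1\{N_U>g\}\big)&\text{if }g'=g+1.
\end{cases}
$$
*In both cases $T\preceq T'$.*

*Proof.* The left side equals $\min(N_U+\Delta,g')-\min(N_U,g)$. For $g'=g$, this is $\Delta$ where $N_U<g$ and 0 elsewhere. For $g'=g+1$, it is $\Delta$ where $N_U\le g$ and 1 elsewhere. ∎

Since $N_U$ is nonincreasing, $\{N_U<g\}$ is a final interval of $\{0,\dots,m\}$ and $\{N_U>g\}$ is an initial interval.

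#### Proof of Proposition 3.2

By the triangle inequality, we may assume $|S'\setminus S|=1$. List the symmetric difference of $A_k(S')$ and $A_k(S)$ as $e_1>\dots>e_r$. We prove by induction on $k$ that:

- **(a)** the entries belong alternately to $A_k(S')$ and to $A_k(S)$;
- **(b)** for $l>k$ and $a<r$, if $e_a\in R_l$ then $e_{a+1}\in R_l$.

For $k=0$ the list has one entry. Assume that (a) and (b) hold at time $k-1$.

If $R_k$ contains no entry, step $k$ deletes the same elements from both sets, and the list is unchanged.

Otherwise, by (b), the entries in $R_k$ are $e_a,\dots,e_r$ for some $a$. Let $U,U'$ be the intersections of the two current sets with $R_k$, named so that $e_a\in U'$. By (a), $U\preceq U'$. Apply Lemma 7.1 with $g=g'=\zeta_k$. The function $\Delta$ vanishes for $x\ge e_a$ and equals 1 at $e_a-1$, and it is multiplied by the indicator of a final interval. So the product is either identically zero or still has these two properties.

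Hence $e_a,\dots,e_r$ is replaced by an alternating list of elements of $R_k$ that is either empty or again starts with $e_a$. This gives (a). Two consecutive entries of the new list were either consecutive before or both lie in $R_k$. Property (b) follows from the induction hypothesis in the first case and from $(\Gamma)$ in the second.

Finally, by (b), the set $\{i\in R_k:i>x\}$ meets the list of time $k-1$ in consecutive entries. By (a), their signed count is $-1$, $0$ or $1$. ∎

### 7.2 Proof of Proposition 3.3

The bound on $|Y|$ is immediate, and $\zeta'_k\ge0$ because $F$ is admissible. We show by induction that
$$A_k(S')\setminus Y=A_k(S)\setminus Y.$$
This holds for $k=0$ since $W\subseteq Y$.

Let $i\in R_k\setminus Y$ belong to $A_{k-1}(S)$, or equivalently to $A_{k-1}(S')$. Its rank in $A_{k-1}(S)\cap R_k$ is at most $\zeta_k-B$ or greater than $\zeta_k+B$. By Proposition 3.2, its rank in $A_{k-1}(S')\cap R_k$ differs from this by at most $B$. So $i$ is kept in both runs or deleted in both. Elements outside $R_k$ are unaffected, which completes the induction.

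Thus $A(S')\setminus Y=F$. A subset $Z$ of $S'\cap Y$ is admissible for $\mathfrak R'$ exactly when $F\cup Z$ is admissible for $\mathfrak R$. The sets $F\cup Z$ lie in $S'$, and the optimal set $A(S')$ is one of them. The formula follows. ∎

### 7.3 Proof of Proposition 4.1

**Length of the code.** Replace each $R_k$ by $R_k\cap X$, and let $\lambda=1+\lfloor\log_2m\rfloor$. Define a rooted forest $\mathcal F_k$ on $X$ as follows. If $R_j$ is the last of $R_1,\dots,R_k$ to contain $i$, the parent of $i$ is its predecessor in $R_j$. If there is no such region or no predecessor, $i$ is a root.

By $(\Gamma)$, the region $R_k$ is closed under taking parents in $\mathcal F_{k-1}$. Step $k$ arranges $R_k$ into one increasing path from a root and leaves all other parents unchanged. This has two consequences:

- the subtree of an element outside $R_k$ does not change;
- the new subtree of $i\in R_k$ contains the old subtree of every $i'\in R_k$ with $i'\ge i$.

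Define the *class* of an element as $\lfloor\log_2z\rfloor$, where $z$ is the size of its subtree. Classes never decrease, and there are at most $\lambda$ of them. An element is *heavy* if it has a parent of the same class, and *light* otherwise. A *break* is a heavy element whose parent lies in another block.

If $R_k$ meets a block of time $k-1$, it contains the least element of that block. That element has no parent in its own block, so it is light or a break. It therefore suffices to count, over all $k$, the light elements and the breaks of time $k-1$ that lie in $R_k$.

*Light elements.* Every proper ancestor of a light element has a larger class. So the light elements of $R_k$ of a given class $c$ have disjoint subtrees. After step $k$, each of them except possibly the largest has a subtree of size at least $2^{c+1}$, so its class increases. There are at most $\lambda|X|$ class increases overall. The total count is therefore at most $\lambda|X|+\lambda K$.

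*Breaks.* There is no break at time 0. At time $k$, the region $R_k$ is a single block closed under parents, so step $k$ destroys every break in $R_k$. It suffices to count the breaks created.

A break created at step $k$ lies outside $R_k$. Its parent lies in $R_k$, since otherwise the classes and blocks of both elements would be unchanged. Suppose that two such breaks had the same class $c$. Their subtrees are disjoint, and both lie below the smaller of their two parents. That parent would have class at least $c+1$, contradicting the heaviness of its child. Hence each step creates at most $\lambda$ breaks, and the total count is at most $\lambda K$.

Adding the two counts gives $\lambda(|X|+2K)$.

**Running time.** Store subsets of $[m]$ as binary tries of depth $\lceil\log_2m\rceil$, with subtree sizes. Selection by rank, and splitting at a value or at a rank, take time $O(\log m)$ and create $O(\log m)$ nodes. Two disjoint sets are united by superposing their tries recursively. This costs $O(1)$ plus a constant for each node present in both tries, and one copy of each such node disappears. By this standard argument, unions are paid for by node creations.

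A *pass* starts from $Z$ and stores the intersection of the current set with each block. At step $k$, it splits each listed block at the listed value and unites the lower parts. The result is the intersection of the current set with $R_k$, and it becomes block $k$.

For task 1, also split off and discard the elements of rank greater than $\zeta_k$. For task 2, discard nothing and record the sizes. For task 3, discard nothing and record the entries whose lower part is nonempty, together with the maximum of that part.

A pass makes $O((|X|+K)\log m)$ splits and unions, so it takes time $O((|X|+K)\log^2m)$. ∎

### 7.4 Proof of Theorem 3.4

Every call satisfies $\{i_{a+1},\dots,i_b\}\subseteq X$ and
$$
V^*_{\mathfrak R}(S_t)=o+V^*_{(R_k\cap X,\zeta_k)_k}(S_t\cap X)\qquad(a\le t\le b).
$$
This holds for the initial call, and Proposition 3.3 transfers it to the recursive calls. By Proposition 3.1, the outputs are correct.

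The numbering costs $O(Km\log n)$, and the code of $[m]$ is obtained from the incidence matrix in time $O(Km)$. Each call receives the code of its set $X$.

Consider a call with $B=b-a$. For the initial call, $|X|=B$. For any other call, the parent stretch has length at most $2B+1$, so $|X|\le(2K+1)(2B+1)$. The call trims one set with at most $2KB$ accesses by rank, computes the numbers $|F\cap R_k|$, and computes the code of $Y$. By Proposition 4.1, this costs $O(KB\log^2m)$.

The lengths $B$ sum to at most $m$ on each of the $O(\log m)$ levels of the recursion. The total time is $O(Km\log^3n)$. ∎

### 7.5 Proofs for sliced forests

#### Proof of Proposition 3.5

A trimming step with a region $k$ attached to $v$ maps a set $T\subseteq L_v$ to $\operatorname{top}_{\zeta_k+N_T(s_k)}(T)$. If $T=\operatorname{top}_g(U_v)$, then $N_T=\min(N_{U_v},g)$. The result is therefore $\operatorname{top}_{g'}(U_v)$, where
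$$g'=\min\big(g,\ \zeta_k+N_{U_v}(s_k)\big).$$
So the regions attached to $v$, applied in turn, transform $U_v$ into the set $A_v$ of (3). By induction, $A_v$ is the trimming of $S\cap L_v$ by the regions attached to $v$ and to its descendants. At the root this is $A(S)$.

Now let $S'=S\cup\{i\}$ with $i\notin S$, and use primes for the objects built from $S'$. Only the groups containing $i$ are affected. We follow the difference function $\Delta$ up their branch. We show that it keeps its values in $\{0,1\}$, and we count its *runs*, that is, the maximal intervals on which it equals 1.

At leaf $i$, we have $N_{U'_v}(x)-N_{U_v}(x)=\mathbf 1\{x<i\}$, which has one run. Taking the union with the unaffected children does not change the difference function.

Suppose $U_v\preceq U'_v$. If no region is attached to $v$, nothing changes. Otherwise (3) gives $g'_v\in\{g_v,g_v+1\}$, with $g'_v=g_v$ when $v$ is not sliced. By Lemma 7.1, $A_v\preceq A'_v$, and there are two cases.

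- If $g'_v=g_v$, the support of $\Delta$ is intersected with an interval, which adds no run.
- If $g'_v=g_v+1$, the support is united with an interval, which adds at most one run.

There are thus never more than $d+1$ runs. The elements of the symmetric difference are the jumps of $\Delta$, and each run accounts for at most two of them. A removal is handled by exchanging the roles of $S$ and $S'$. ∎

#### Proof of Proposition 4.2

*A sliced group $v$.* Keep $U_v$ in a balanced search tree with ranks. Keep the numbers $\zeta_k+N_{U_v}(s_k)$, sorted by $s_k$, in a segment tree that supports range addition and minimum.

Inserting or deleting $e$ adds $\pm1$ to the entries with $s_k<e$. So $g_v$ is updated in time $O(\log n)$ and changes by at most 1. The rank of every other element also changes by at most 1. Apart from $e$, only elements whose new rank is within 2 of the new $g_v$ can enter or leave $A_v$. We find them with $O(1)$ searches.

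*A component of unsliced groups with top node $v$.* Its regions form a forest on $L_v$, and its output is the trimming of its input by these regions. By the last assertion of Proposition 3.1, the output is the greedy basis of the input in the corresponding laminar matroid. It is therefore the unique maximum-weight basis when hypothesis $i$ has weight $i$.

One insertion or deletion changes such a basis by at most two elements. The structure of Henzinger et al. (2023) performs the update in time $O(\log m)$.

*Initialization.* Sorting the thresholds costs $O(K\log n)$. Each hypothesis belongs to the top group of at most $d+1$ unsliced components. The matroid structures therefore cost $O((d+1)m\log m)$ in total. ∎

#### Proof of Theorem 3.6

Correctness follows from Propositions 3.1 and 3.5. After cancellation, the list passed on by a stage is the symmetric difference between its old and new outputs. By Proposition 3.5, it has at most $2d+2$ entries. By Proposition 4.2, each stage then takes time $O((d+1)\log n)$, including cancellation. An update visits at most $2d+1$ stages. ∎

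### 7.6 Proof of Theorem 5.1

The order of the queries below follows the reductions from 4-clique to dynamic path problems of Probst Gutenberg et al. (2020) and Jin and Xu (2022). Our task is to simulate these queries with fixed regions, additions only, and few hypotheses. By adding isolated vertices, we may assume that $N\ge2$ is a power of two.

**Step 1: a layered network.** We call the nodes of the network *gates*. Its layers are, in order:

- the levels of a complete binary tree $\mathcal T$ with $N$ leaves, from the root to the leaves;
- two copies $\Lambda_1,\Lambda_2$ of the vertex set;
- the levels of a second such tree $\mathcal T'$, from the leaves to the root.

The leaves of each tree are labelled by the vertices. The tree edges are arcs, directed from one layer to the next. From the leaves of $\mathcal T$ to $\Lambda_1$, from $\Lambda_1$ to $\Lambda_2$, and from $\Lambda_2$ to the leaves of $\mathcal T'$, there is an arc whenever the two labels are adjacent in the graph. Number the gates $1,\dots,q$ layer by layer, where $q=6N-2$.

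**Step 2: tokens.** For each vertex $u$ in turn, do the following.

1. Put a token on each gate of $\Lambda_1\cup\Lambda_2$ whose label is not adjacent to $u$.
2. For each vertex $w$ in turn:
   - in both trees, put a token on the sibling of each non-root node of the branch to leaf $w$;
   - call this moment *checkpoint $(u,w)$*;
   - put a token on leaf $w$ in both trees.
3. Put a token on each gate of $\Lambda_1\cup\Lambda_2$ whose label is adjacent to $u$.

This uses $O(N^2\log N)$ tokens. At checkpoint $(u,w)$, call a token *pending* if it was placed in item 1 for $u$ or on a sibling for $(u,w)$. Call the other tokens placed so far *settled*.

A directed path from gate 1 to gate $q$ that avoids pending tokens must use leaf $w$ in both trees. It must also use neighbours of $u$ in $\Lambda_1$ and $\Lambda_2$. Such a path exists exactly when $w$ forms a triangle with two neighbours of $u$. So the graph has a 4-clique if and only if such a path exists at a checkpoint where $u$ and $w$ are adjacent.

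**Step 3: heights.** Fix a checkpoint. Let $r$ be the number of completed pairs and $r'$ the number of completed outer vertices. Let $x_g$ be the number of settled tokens on gate $g$.

Each completed pair puts exactly one token on every root-to-leaf branch of each tree, so every such branch has $r$ settled tokens. Every gate of $\Lambda_1\cup\Lambda_2$ has $r'$ settled tokens.

For a tree gate $g$, let $y_g$ be the number of settled tokens on a branch from $g$ to a leaf of its subtree, including $g$. This number does not depend on the leaf. If $g$ is not a root, a pair $(u,w)$ contributes to $y_g$ only when leaf $w$ lies in the subtree of the parent of $g$. Hence $y_g\le2N^2/\ell$ when the layer of $g$ has $\ell$ gates. This bound also holds at the roots.

Define two heights for each gate by $\operatorname{out}(g)=\operatorname{in}(g)+x_g$ and
$$
\operatorname{in}(g)=
\begin{cases}
r-y_g&\text{on }\mathcal T,\\
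r&\text{on }\Lambda_1,\\
r+r'&\text{on }\Lambda_2,\\
r+2r'+y_g-x_g&\text{on }\mathcal T'.
\end{cases}
$$
Then $\operatorname{out}(g)=\operatorname{in}(g')$ for every arc $g\to g'$. Also $\operatorname{in}(1)=0$ and $\operatorname{out}(q)=2r+2r'$. All heights lie in $[0,3N^2]$, and those of a layer with $\ell$ gates differ by at most $2N^2/\ell$.

For $g<q$, put $M_g=4N^2/\ell$ if $g$ and $g+1$ lie in the same layer of size $\ell$, and $M_g=4N^2$ otherwise. These integers do not depend on the checkpoint, and they satisfy
$$
|\operatorname{in}(g+1)-\operatorname{out}(g)|<M_g,\qquad \sum_gM_g=O(N^2\log N). \tag{5}
$$

**Step 4: an interval family.** Create one hypothesis for each token. For each $g<q$, create a *buffer* of $2M_g$ further hypotheses. Arrange the hypotheses in the order: tokens of gate 1, buffer 1, tokens of gate 2, buffer 2, and so on. There are $m_0=O(N^2\log N)$ of them.

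For each arc $g\to g'$, take as a region the interval from the start of buffer $g$ to the end of buffer $g'-1$, with $\zeta=M_g+\dots+M_{g'-1}$. Call this family $\mathfrak R_0$. It has $O(N^2)$ regions. The path $(i_1,\dots,i_{m_0})$ adds all the buffers first, and then the tokens in the order of Step 2.

Let $S$ be the selection set at a checkpoint. Let $A\subseteq S$ consist of the settled tokens and of $M_g+\operatorname{in}(g+1)-\operatorname{out}(g)$ elements of each buffer $g$. By telescoping,
$$
|A\cap R_k|=\zeta_k\ \text{ for all }k,\qquad |A|=\sum_gM_g+2r+2r'.
$$
Substituting $\zeta_k=|A\cap R_k|$ in (2), we see that $V^*_{\mathfrak R_0}(S)=|A|$ if and only if some set $Q$ of regions covers $S\setminus A$ and covers no element of $A$ twice.

By (5), each buffer meets both $A$ and $S\setminus A$. Each region contains a buffer entirely or misses it. So such a $Q$ covers each buffer exactly once, which means that its arcs form a directed path from gate 1 to gate $q$. Conversely, the regions of any such path are disjoint, and they leave uncovered exactly the tokens of the gates on the path.

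Therefore $V^*_{\mathfrak R_0}(S)=\sum_gM_g+2r+2r'$ if and only if some path avoids the pending tokens. By Step 2, checking this equality at no more than $N^2$ points of the curve decides whether there is a 4-clique.

**Step 5: the path of sorted $p$-values.** Give each hypothesis $i_t$ a twin, numbered $2m_0+1-t$. Add each pair formed by a hypothesis and its twin as a region with $\zeta=1$. Call the resulting family $\mathfrak R$.

This family is a sliced forest. Its groups are the pairs and, for each left endpoint $a$ of an interval, the set $\{a,\dots,m_0\}$ together with its twins. Only the latter groups are sliced, so $d<q$.

The set $[2m_0-t]$ contains all the original hypotheses and the twins of those outside $S_t$. An admissible subset of it has at most one element in each of these $m_0-t$ complete pairs. Its other elements form a subset of $S_t$ that is admissible for $\mathfrak R_0$. Conversely, the $m_0-t$ twins can be added to any such subset of $S_t$. Hence
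$$
V^*_{\mathfrak R}([2m_0-t])=m_0-t+V^*_{\mathfrak R_0}(S_t).
$$
The whole construction takes time $O(N^2\log N)$. The last assertion of the theorem follows by substituting $m,K=O(N^2\log N)$ and $d=O(N)$. ∎
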